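# A speed threshold at the zero-correlation purity of a monitored Gaussian oscillator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a quantum harmonic oscillator in a Gaussian state can recover from perturbations of its covariance while its purity is kept at or above a prescribed level at all times. The Hamiltonian is fixed and there is no thermal bath. The controls are the time-varying strengths of a position and a momentum detector with efficiencies $\eta_x>\eta_p$, subject to a bound $K$ on the mean back-action heating but to no bound on peak strength. We determine the optimal recovery rate up to factors that depend only on the efficiencies. It grows linearly in $K$ up to the zero-correlation purity $(\eta_x\eta_p)^{1/4}$. When the required purity exceeds this value by $\epsilon$, the optimal rate is of order $\min\{K,\sqrt K\epsilon^{-1/2}\}$, whereas constant strengths reach only $\min\{K,\sqrt K\epsilon^{-1/4}\}$. At the maximal purity $\sqrt{\eta_x}$ we solve the problem exactly. The optimum is approached by periodic trains of short pulses, and it exceeds that of constant strengths for every $K$.

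## 1 INTRODUCTION

Continuous measurement both purifies a quantum system and heats it. In measurement-based cooling and in quantum engines, it therefore matters which purity a set of detectors can sustain, how quickly the state is restored after a disturbance, and how much heat is injected along the way.

In this letter, we relate these three quantities for the model of Sabbagh, Movilla Miangolarra and Georgiou [1], who extended the analysis in [2] to inefficient position and momentum detectors. For constant strengths and $\eta_x>\eta_p$, they showed that the steady-state purities fill the interval $(\sqrt{\eta_p},\sqrt{\eta_x})$. They also observed that exceeding the *zero-correlation (ZC) purity*
$$p_c:=(\eta_x\eta_p)^{1/4}$$
requires position–momentum correlations. The required correlations can, however, be made arbitrarily small by measuring weakly (Section 4.1). We show that crossing $p_c$ has a cost in speed that no modulation of the strengths removes, provided the purity requirement holds at all times.

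The closest subsequent work is [3], where the strengths are fixed and the measurement angle is the control. It gives closed forms for the purity and the relaxation rate under uniformly rotating detectors, including detectors at rest. Pulsed monitoring of oscillators goes back to stroboscopic measurements [4], and purification by a pair of pulses was proposed in [5]. Optimality results for inefficient purification are available for qubits under Hamiltonian feedback [6]. To our knowledge, neither the bounds over all strength protocols nor the global optimality of a pulse train given below has appeared before.

Section 2 states the control problem, and Section 3 collects what we need about the covariance. Section 4 establishes the threshold and compares constant with time-varying strengths (Propositions 3 and 4). Section 5 gives the exact optimum at maximal purity (Proposition 5).

## 2 Background and control problem

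We first recall the covariance equation of [1], and then define the heating budget and the recovery rate.

### 2.1 Monitoring of position and momentum

We use units in which $m=\omega=1$ and $\hbar=2$, and fix $0<\eta_p<\eta_x\le1$. The opposite ordering follows by exchanging the quadratures. A *protocol* is a pair of locally integrable strengths $k_x(t),k_p(t)\ge0$. The conditional covariance of a Gaussian state obeys [1]
$$\dot\Sigma=\Sigma A+A^\top\Sigma-\Sigma S\Sigma+Q,\qquad 
\Sigma=\begin{bmatrix}v&c\\c&w\end{bmatrix},\quad A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\tag{1}$$
where $S=\operatorname{diag}(\eta_xk_x,\eta_pk_p)$ and $Q=\operatorname{diag}(k_p,k_x)$. The uncertainty relation reads $d:=\det\Sigma\ge1$, and the purity is $p_t=d^{-1/2}$. We write
$$u=p_t^2,\quad k=k_x+k_p,\quad a=k_xv,\quad b=k_pw,\quad g=\eta_xa+\eta_pb,\quad G_t=\int_0^tg.$$
Then (1) becomes
$$\dot v=2c+k_p(1+\eta_pd)-gv,\quad \dot w=-2c+k_x(1+\eta_xd)-gw,\quad \dot c=w-v-gc,\tag{2}$$
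and consequently
$$\dot u/u=g-u(a+b)=a(\eta_x-u)-b(u-\eta_p).\tag{3}$$
In particular, the condition $p_t\le\sqrt{\eta_x}$ is preserved by every protocol.

### 2.2 Heating budget and recovery rate

Averaged over records, the back-action injects energy at the rate $\hbar\omega^2k/4$ in physical units. With $\langle f\rangle:=\limsup_{t\to\infty}t^{-1}\int_0^tf$, we thus impose the budget $\langle k\rangle\le K$.

Let $p\in[\sqrt{\eta_p},\sqrt{\eta_x}]$. A protocol *holds the purity $p$* along a solution $\Sigma_t$ of (1) if
$$p\le p_t\le\sqrt{\eta_x}\quad\text{for all }t\ge0.$$
Along this solution, set $\Gamma=A-S\Sigma$, and let $\dot\Phi=\Gamma^\top\Phi$ with $\Phi_0=I$. The *recovery rate* is
$$\lambda:=\liminf_{t\to\infty}\,-\frac1t\log\|\Phi_t\|^2 .$$
For a steady state, this is the exponent of the transient in [1, Proposition 2], called the relaxation rate in [3].

We denote by $R(p,K)$ the supremum of $\lambda$ over all protocols and solutions that hold $p$ with budget $K$. We denote by $R_{\rm const}(p,K)$ the supremum restricted to constant strengths and their steady states. Throughout, $\lesssim$ and $\asymp$ hide positive factors that depend only on $\eta_x,\eta_p$.

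## 3 Dynamics of the state-covariance

We show that $\lambda$ governs the decay of finite perturbations and is comparable to the mean of $g$. We then bound the part of $g$ that is accumulated in correlated states.

### 3.1 Transient response

The proof below starts from the time-varying form of the transient formula in [1, Proposition 2] and [3, Eq. (45)].

**Proposition 1.** *Suppose that a protocol with finite budget holds $p$ along $\Sigma_t$. Every solution of (1) with $\tilde\Sigma_0>0$ satisfies $\|\tilde\Sigma_t-\Sigma_t\|=O(\|\Phi_t\|^2)$, and this order is exact if $\tilde\Sigma_0>\Sigma_0$. Moreover,*
$$\frac{p^2}{\eta_x}\liminf_{t\to\infty}\frac{G_t}t\le\lambda\le\liminf_{t\to\infty}\frac{G_t}t.\tag{4}$$

*Proof.* Let $\Delta=\tilde\Sigma_0-\Sigma_0$ and $M_t=\int_0^t\Phi^\top S\Phi$. Differentiation verifies that
$$\tilde\Sigma_t-\Sigma_t=\Phi_t(I+\Delta M_t)^{-1}\Delta\,\Phi_t^\top$$
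and that
$$\frac{\rm d}{{\rm d}t}\big(\Phi^\top\Sigma^{-1}\Phi\big)=-\Phi^\top\Sigma^{-1}(Q+\Sigma S\Sigma)\Sigma^{-1}\Phi.\tag{5}$$
By (5), $M_t$ stays in the compact set $0\le M\le\Sigma_0^{-1}$. On this set $I+\Delta M$ is invertible, because $\Delta>-\Sigma_0$. If $\Delta>0$, then also $(I+\Delta M)^{-1}\Delta\ge(\Delta^{-1}+\Sigma_0^{-1})^{-1}$. This gives the first two claims.

The upper bound in (4) follows from $\|\Phi_t\|^2\ge\det\Phi_t=e^{-G_t}$. For the lower bound, write $\Sigma=\Sigma_1+\Sigma_2$ with
$$\Sigma_1=\Sigma e_1e_1^\top\Sigma/v,\qquad \Sigma_2=(d/v)\,e_2e_2^\top .$$
The position detector contributes $a(\eta_x\Sigma_1+u\Sigma_2)\ge a\min\{u,\eta_x\}\Sigma$ to $Q+\Sigma S\Sigma$. Treating the momentum detector in the same way,
$$Q+\Sigma S\Sigma\ge(ua+\eta_pb)\Sigma\ge(p^2/\eta_x)\,g\,\Sigma .$$
Hence (5) yields $\Phi_t^\top\Sigma_t^{-1}\Phi_t\le e^{-p^2G_t/\eta_x}\Sigma_0^{-1}$. Since $\operatorname{tr}\Sigma_t\le\operatorname{tr}\Sigma_0+\int_0^tk=O(t)$, the claim follows. ∎

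### 3.2 Squeezing and correlation

We describe the shape of the state by
$$\sigma=\sqrt{v/w},\qquad \rho=c/\sqrt{vw},\qquad N=1-\rho^2=d/(vw),\qquad E=v+w.$$
The trace of (1) gives $k-\dot E=\eta_xk_x(v^2+c^2)+\eta_pk_p(w^2+c^2)$. Since $c^2=\rho^2vw$, it follows that
$$k-\dot E\ge\eta_xk_xv^2+\eta_pk_pw^2,\qquad k-\dot E\ge\rho^2gE.\tag{6}$$

**Proposition 2.** *For every protocol with $\langle k\rangle\le K$, $K>0$, and every Gaussian initial state,*
$$\langle g\rangle\le K,\qquad\langle\rho^2g\rangle\le\sqrt K.$$

*Proof.* The inequalities $2v\le1+v^2$ and $2w\le1+w^2$, together with (6), give $2g\le2k-\dot E$. Integrating proves the first bound.

For the second, let $\mathcal E=E/\sqrt K$ and $\Psi=\frac12\log(1+c^2+\mathcal E^2)\ge0$. Since $d\ge1$, we have $c^2=\rho^2(d+c^2)\ge\rho^2(1+c^2)$. By (2) and (6),
$$\dot\Psi\le-\rho^2g+\frac{\sqrt K\,|c|\,\mathcal E+k\mathcal E/\sqrt K}{1+c^2+\mathcal E^2}\le-\rho^2g+\frac{\sqrt K}2+\frac k{2\sqrt K}.$$
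Integrating completes the proof. ∎

Thus, a rate much larger than $\sqrt K$ must be accumulated in nearly uncorrelated states. To see what this implies for the purity, we obtain from (2) and (3)
$$\frac{\dot\sigma}\sigma=\rho\Big(\sigma+\frac1\sigma\Big)-\frac N2\big[a(u+\eta_x)-b(u+\eta_p)\big],\tag{7}$$
$$\frac{\dot N}N=\rho^2\big(g+u(a+b)\big)-2\rho\Big(\frac1\sigma-\sigma\Big).\tag{8}$$
Define
$$\theta(p)=\frac{p^4-\eta_x\eta_p}{(\eta_x-\eta_p)p^2},\qquad \psi(u)=\int_u^{\eta_x}\frac{(\eta_x+\eta_p)s+2\eta_x\eta_p}{2(\eta_x-\eta_p)s^2}\,{\rm d}s.$$
The function $\theta$ increases from $-1$ at $\sqrt{\eta_p}$ to $1$ at $\sqrt{\eta_x}$, and $\theta(p)\asymp p-p_c$ for $p\ge p_c$. Using (3) and comparing the coefficients of $a$ and $b$, we find that
$$\tfrac12\big[a(u+\eta_x)-b(u+\eta_p)\big]=\theta(p_t)\,g-\frac{\rm d}{{\rm d}t}\psi(u).\tag{9}$$

The purity stays constant precisely when $k_x=a_0g/v$ and $k_p=b_0g/w$, where
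$$a_0=\frac{u-\eta_p}{(\eta_x-\eta_p)u},\qquad b_0=\frac{\eta_x-u}{(\eta_x-\eta_p)u},\qquad a_0+b_0=\frac1u .$$
In that case $g(t)\ge0$ may be chosen freely, and
$$\frac{\dot\sigma}\sigma=\rho\Big(\sigma+\frac1\sigma\Big)-\theta Ng,\qquad \dot\rho=N\Big(\frac1\sigma-\sigma-\rho g\Big),\qquad k=g\sqrt{uN}\Big(\frac{a_0}\sigma+b_0\sigma\Big).\tag{10}$$
These equations display the origin of the threshold. When $\theta>0$, measurement keeps squeezing the state, and strong squeezing makes further measurement expensive. Only the Hamiltonian can undo the squeezing.

## 4 Regulation across the zero-correlation point

We first determine what constant strengths achieve, and then optimize over all protocols. In both statements, $\theta_+=\max\{\theta(p),0\}$.

### 4.1 Constant strengths

The following estimate serves as a benchmark. It concerns the steady states whose closed forms are given in [1], [3], but it is simpler to read it off (10).

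**Proposition 3.** *For $p\in[\sqrt{\eta_p},\sqrt{\eta_x}]$ and $K>0$,*
$$R_{\rm const}(p,K)\asymp\frac K{(1+\theta_+K^2)^{1/4}}.$$

*Proof.* By (4), it suffices to maximize $g$. The ZC state, with purity $p_c$, $\sigma=1$ and $\rho=0$, is stationary for every $g$, with $k=g/p_c$. Together with Proposition 2, this settles the case $p\le p_c$.

Consider now a steady state with $g>0$ whose own purity has $\theta>0$. By (10),
$$\rho(\sigma+1/\sigma)=\theta Ng,\qquad \rho g=1/\sigma-\sigma.$$
Hence $\rho>0$, $\sigma<1$, and
$$\frac{\rho^2}N=\theta\,\frac{1-\sigma^2}{1+\sigma^2},\qquad \sigma^{-2}-\sigma^2=\theta Ng^2.\tag{11}$$
It follows that $N\ge\frac12$ and $\sigma^{-2}\asymp1+\theta g^2$. As $a_0\asymp1$ for $u\ge p_c^2$, we get
$$k\asymp g/\sigma\asymp g\sqrt{1+\theta g^2}.$$
The right side increases with $\theta$, so $k\le K$ gives the upper bound. Conversely, at purity $p>p_c$, every $\sigma\in(0,1)$ defines a steady state through (11), and $g$ then ranges over $(0,\infty)$. This gives the lower bound. ∎

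Letting $\sigma\to1$ in (11) shows that every purity in $(p_c,\sqrt{\eta_x}]$ can be held with arbitrarily small correlation, at a vanishing rate.

### 4.2 Time-varying strengths

**Proposition 4.** *For $p\in[\sqrt{\eta_p},\sqrt{\eta_x}]$ and $K>0$,*
$$R(p,K)\asymp\frac K{(1+\theta_+K)^{1/2}}.$$
*This order is attained by bounded periodic strengths along a solution of constant purity.*

*Proof.* Propositions 1 and 2 give $R\le K$, and the ZC state attains this order when $p\le p_c$. Assume from now on that $\theta:=\theta(p)>0$.

*Upper bound.* Take any protocol that holds $p$ with budget $K$, and set
$$Z=\log\sigma-N\psi(u),\qquad \psi_c=\psi(p_c^2).$$
Since $0\le\psi(u)\le\psi_c$, the quantities $\cosh Z$ and $\frac12(\sigma+1/\sigma)$ agree within a factor $e^{\psi_c}$. By (7) and (9),
$$\dot Z=\rho(\sigma+1/\sigma)-\theta(p_t)Ng-\psi(u)\dot N.$$
By (8) and $2N|\rho|\le1$, we have $\dot N\ge-(\sigma+1/\sigma)$. Therefore
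$$\theta Ng\le(1+\psi_c)(\sigma+1/\sigma)-\dot Z.$$
Dividing by $\cosh Z$ and using $\int_{\mathbb R}{\rm d}Z/\cosh Z=\pi$, we obtain
$$\theta\int_0^t\frac{Ng}{\cosh Z}\le2(1+\psi_c)e^{\psi_c}\,t+\pi.\tag{12}$$

Next, we use $vw\ge d$, $1\le\sqrt d\le1/p_c$ and (6) to get
$$Ng\Big(\sigma+\frac1\sigma\Big)\le g\sqrt d\Big(\frac1v+\frac1w\Big)\le\sqrt d\,k+\frac{\eta_xk_xv^2+\eta_pk_pw^2}{\sqrt d}\le\Big(1+\frac1{p_c}\Big)k-\dot E.$$
Thus $\langle Ng\cosh Z\rangle\le\frac12e^{\psi_c}(1+1/p_c)K$. The Cauchy–Schwarz inequality and (12) then bound $\langle Ng\rangle$. Since $g=\rho^2g+Ng$, Propositions 1 and 2 give
$$\lambda\le\langle g\rangle\le\sqrt K+e^{\psi_c}\sqrt{(1+\psi_c)(1+1/p_c)}\,\sqrt{K/\theta}.$$
As $\theta\le1$, we conclude that $R\lesssim\min\{K,\sqrt{K/\theta}\}$.

*Construction.* We keep the purity equal to $p$, so that (10) applies. Fix $0<s\le\frac14$. Starting from $\sigma=2s$ and $\rho>0$, apply a burst with large constant $g$ until $\sigma=s$. Then switch off both detectors until $\sigma=2s$ again.

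Consider first the limit of an instantaneous burst. During the burst,
$$\frac{{\rm d}\log\sigma}{{\rm d}G}=-\theta N,\qquad \frac{{\rm d}\log\rho}{{\rm d}G}=-N,$$
so $\rho$ is multiplied by $2^{-1/\theta}\le\frac12$. During the pause, $\sigma$ and $\rho$ increase, while $E=(\sigma+1/\sigma)/\sqrt{uN}$ is conserved. Hence $N$ is multiplied by $j^2$, where $j=(1+4s^2)/(2+2s^2)\in(\frac12,1)$. The return map
$$\rho^2\mapsto1-j^2\big(1-4^{-1/\theta}\rho^2\big)$$
is a contraction of $[0,1]$ into $(0,1)$. Its fixed point gives a cycle along which $N\ge3/16$.

On this cycle, the burst accumulates an amount $G$ between $\theta^{-1}\log2$ and $\frac{16}3\theta^{-1}\log2$, with $k\le g/(p_cs)$. In the pause, $\dot\sigma\le5/4$ and $\dot\rho\ge9/(128s)$. Over one period $T$, we therefore have
$$G>\frac1{2\theta},\qquad\int k<\frac4{p_c\theta s},\qquad\frac s2<T<15s.\tag{13}$$
For finite $g$, the burst equations in the variable $G$ change by $O(1/g)$, and the line $\sigma=s$ is crossed transversally. The return map thus converges uniformly near its fixed point as $g\to\infty$. For large finite $g$, there is consequently a periodic orbit that satisfies (13). Along it, $k_x$ and $k_p$ are bounded periodic functions of time.

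If $\theta K\ge128/p_c$, take $s=\sqrt{8/(p_c\theta K)}$. By (13), the budget is met and $G/T>1/(30\theta s)\asymp\sqrt{K/\theta}$.

Otherwise, take $s=\frac14$, and lengthen the pause by the least multiple of $\pi$ that exceeds $16/(p_c\theta K)$. Free evolution of $\Sigma$ has period $\pi$, so the orbit remains periodic, and the budget is met. The new period is $\lesssim1/(\theta K)$, so the mean of $g$ is $\gtrsim K$. In both cases, (4) completes the proof. ∎

For fixed $p>p_c$ and large $K$, modulation improves the rate by a factor of order $(p-p_c)^{-1/4}$. The gain is therefore unbounded near the ZC point. In particular, when $K\ge1$ and $\theta(p)=1/K$, bursts retain a rate of order $K$, while constant strengths give only $K^{3/4}$. The upper bound holds along each trajectory, so it also covers record-dependent strengths that meet both constraints on every record.

## 5 Regulation at maximal purity

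We now compute $R(\sqrt{\eta_x},K)$ exactly. We reduce the dynamics to a half-plane, evaluate periodic pulse trains, and show that no other protocol does better.

### 5.1 Periodic pulse trains

When $u\equiv\eta_x$, equation (3) forces $k_p=0$, and (4) gives $\lambda=\liminf G_t/t$. Set
$$x=c/v,\qquad y=1/(\sqrt{\eta_x}\,v),\qquad z=x+iy,\qquad\kappa=\sqrt{\eta_x}\,k_x.$$
By (2),
$$\dot z=-1-z^2+i\kappa,\qquad g=\kappa/y.\tag{14}$$
An instantaneous *pulse* leaves $x$ fixed and raises $y$ by its dose $\int\kappa$. It increases $G$ by the change in $\log y$. A *pause* of length $T$ maps $z$ to $(z\cos T-\sin T)/(\cos T+z\sin T)$. It conserves
$$h=y+r^2/y,\qquad r:=\sqrt{1+x^2}.$$

Let $\mathcal D=\{(x,h):h\ge2r\}$, and write $h=2r\cosh\mu$ with $\mu\ge0$. An interior point of $\mathcal D$ corresponds to two states, $z_\pm=x+ire^{\pm\mu}$. A pulse of dose $D$ takes $z_-$ to $z_+$ and yields $G=2\mu$. A pause of length $T\in(0,\pi)$ takes $z_+$ back to $z_-$. Here
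$$D=2r\sinh\mu=\sqrt{h^2-4r^2},\qquad\cot T=xh/D=x\coth\mu,\tag{15}$$
where the second relation follows from $(z_+-z_-)\cos T=(1+z_+z_-)\sin T$.

Thus, the interior of $\mathcal D$ parametrizes the periodic pulse trains with $\mu>0$ and $0<T<\pi$. The train with rate $\lambda$ and period $T$ has $\mu=\lambda T/2$, and its mean strength $D/T$ equals
$$\mathcal K(\lambda,T)=\frac2T\sinh\frac{\lambda T}2\,\sqrt{1+\tanh^2\frac{\lambda T}2\,\cot^2T}.$$
Equivalently, with $f(\mu)=\mu^{-2}\sinh\mu\tanh\mu$,
$$\frac{\mathcal K^2}{\lambda^2}=\frac{\tanh^2\mu}{\mu^2}+\frac{\lambda^2}4f(\mu)^2\frac{T^2}{\sin^2T}.\tag{16}$$
This extends continuously to $\mathcal K(\lambda,0)=\lambda\sqrt{1+\lambda^2/4}$. That value is the cost of constant monitoring, whose steady state in (14) is $x=\lambda/2$, $y=r$.

### 5.2 Optimality among all protocols

Define $\mathcal K_*(\lambda)=\inf_{0<T<\pi}\mathcal K(\lambda,T)$ and $f_*=\min_{\mu>0}f(\mu)\approx0.855$.

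**Proposition 5.** *For every $K>0$, the following statements hold.*

*i) $R(\sqrt{\eta_x},K)$ is the unique solution $\lambda_*$ of $\mathcal K_*(\lambda_*)=\sqrt{\eta_x}\,K$.*

*ii) The function $\mathcal K(\lambda_*,\cdot)$ has a unique minimizer $T_*$, which lies in $(0,\pi/2)$. Equal position pulses with period $T_*$ and $\int k_x=KT_*$ approach the rate $\lambda_*$ as their width tends to zero.*

*iii) $R(\sqrt{\eta_x},K)>R_{\rm const}(\sqrt{\eta_x},K)$, and the ratio tends to $f_*^{-1/2}\approx1.081$ as $K\to\infty$.*

The proof builds a storage function on the half-plane. Its use of the sign of a mixed derivative follows the idea of Miele's method for planar problems [7].

*Proof.* The function $\mathcal K(\lambda,\cdot)$ is strictly increasing on $[\pi/2,\pi)$ for $\lambda>0$. Expanding (16) at $T=0$ gives
$$\mathcal K(\lambda,T)=\mathcal K(\lambda,0)\big(1-\lambda^2T^2/24+O(T^4)\big).\tag{17}$$
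Hence minimizers exist and lie in $(0,\pi/2]$. It follows that $\mathcal K_*$ is continuous and strictly increasing, with $\mathcal K_*(\lambda)>\lambda$ for $\lambda>0$. By (16),
$$\mathcal K_*(\lambda)\sim\lambda\quad(\lambda\to0),\qquad \mathcal K_*(\lambda)\sim f_*\lambda^2/2\quad(\lambda\to\infty).\tag{18}$$
Thus iii) follows from i), (17) and (18).

*Step 1: a supporting line.* Let $\ell$ be a supporting line at $\lambda_*$ of the greatest convex minorant of $\mathcal K_*$ on $[0,\infty)$. As $\mathcal K_*$ is continuous and superlinear, $\lambda_*$ lies in the convex hull of the contact set $\{\mathcal K_*=\ell\}$. There is therefore a positive contact point. Since $\ell(0)\le0$, the slope of $\ell$ exceeds $1$, and (18) then forces $\ell(0)<0$. Writing $\ell(\lambda)=(\lambda-\alpha)/\beta$ with $\alpha,\beta>0$, we have
$$\lambda\le\alpha+\beta\,\mathcal K(\lambda,T)\qquad(\lambda\ge0,\ 0\le T<\pi).\tag{19}$$

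On $\mathcal D$, define
$$J=\mu-\beta D/2,\qquad W=J-\alpha T/2.$$
Then (19) says that $W\le0$. Each contact point, together with any of its minimizing periods, gives an interior zero of $W$ with $x\ge0$. We show that there is at most one such zero. From (15),
$$T_x=-\frac h{r^2D},\qquad J_h=\frac{2-\beta h}{2D},$$
$$W_x=\frac{4\beta xr^2-(2x-\alpha)h}{2r^2D},\qquad W_h=\frac{\varphi(h)-4\alpha x}{2D(h^2-4)},\tag{20}$$
where $\varphi(h)=(2-\beta h)(h^2-4)$.

A zero of $W$ is a maximum. When $x\ge0$, the first- and second-order conditions give
$$x>\alpha/2,\quad h=\zeta(x),\quad\zeta'(x)\le0,\quad\varphi(h)=4\alpha x,\quad\varphi'(h)\le0,$$
where $\zeta(x)=4\beta x(1+x^2)/(2x-\alpha)$. The function $\zeta$ is a convex quadratic plus a positive multiple of $1/(2x-\alpha)$. The inverse $\chi$ of its decreasing branch is therefore decreasing and convex.

Suppose that there are two such zeros, at heights $h_1<h_2$. The condition $\varphi'(h_1)\le0$ implies $h_1>4/(3\beta)$, so $\varphi''=4-6\beta h<0$ on $[h_1,h_2]$. Then $\varphi-4\alpha\chi$ is strictly concave and vanishes at both ends, so it is positive in between. The arc $(\chi(h),h)$ joins the two zeros inside $\mathcal D$, and between its endpoints $W_x=0$ and $W_h>0$. This is a contradiction.

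Consequently, the contact set is $\{\lambda_*\}$ and the period $T_*$ is unique. Since $x>0$, we have $T_*<\pi/2$. Moreover,
$$\lambda_*=\alpha+\beta\sqrt{\eta_x}\,K.\tag{21}$$

*Step 2: an auxiliary function.* We construct a continuous function $F$ on $\mathcal D$ such that

- (a) $J\le F\le\alpha\pi/4$, and $F=0$ on $\partial\mathcal D$;
- (b) $F-\alpha T/2$ is nondecreasing in $x$;
- (c) $F-J$ is nondecreasing in $h$.

For $x\le0$, let
$$F(x,h)=\max\{J(x',h'):(x',h')\in\mathcal D,\ x'\le x,\ h'\le h\}.$$
The set on the right is compact, varies continuously, and reduces to a point on $\partial\mathcal D$, where $J=0$. Also $J\le\mu-\beta\sinh\mu\le\alpha\pi/4$, by (19) with $T=\pi/2$. This gives (a). Property (b) holds because $T_x<0$.

For $h\ge2/\beta$, property (c) follows from $J_h\le0$. For $h\le2/\beta$, the maximum may be taken with $h'=h$. In this range $J_h(x',h)\ge J_h(x,h)$ for $x'\le x\le0$, and the range of $x'$ grows with $h$. This gives (c).

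For $x\ge0$ and $h>2$, let
$$F(x,h)=\frac\alpha2T(x,h)+\max\Big\{F(0,h)-\frac{\alpha\pi}4,\ \max_{0\le x'\le x}W(x',h)\Big\}.$$
The two definitions agree at $x=0$, where $T=\pi/2$. The outer maximum is nondecreasing in $x$ and lies between $W(x,h)$ and $0$. Here $T\le\pi/2$, and $T=W=0$ on $\partial\mathcal D$. This gives (a) and (b). Continuity at the point $(0,2)$ follows from $J\le F\le\max_{h'\le h}J$, which uses $T_x<0$.

For (c), differentiating (20) gives
$$W_{xh}=\frac{2(2x-\alpha-\beta xh)}{D^3}\le0\qquad(x\ge0),$$
because (19) with $\lambda=2x$ and $T=0$ yields $2x\le\alpha+2\beta xr\le\alpha+\beta xh$. Hence $W(x',h)-W(x,h)$ is nondecreasing in $h$ for $0\le x'\le x$. Now $F-J$ is the maximum of these differences and of
$$\big[F(0,h)-J(0,h)\big]+\big[W(0,h)-W(x,h)\big],$$
so (c) holds.

*Step 3: the bound for all protocols.* Let $\varepsilon=\operatorname{sign}(y-r)$, and define on the upper half-plane
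$$V(z)=\varepsilon F(x,h)-\frac\beta2h+\frac\alpha2\arctan x.$$
By (a), $V$ is continuous. Also $V\le\alpha\pi/2$, where for $\varepsilon=-1$ we use $-F\le-J\le\beta h/2$.

During a pulse, $x$ is fixed and $h$ moves in the direction $\varepsilon$. Since
$$\log y-\beta y=\varepsilon J-\beta h/2+\log r,$$
property (c) shows that $V-(\log y-\beta y)$ is nondecreasing.

During a pause, $h$ is fixed and $\dot x=\varepsilon yD$. The curve $y=r$ is met only at isolated times, unless $z\equiv i$. Away from this curve,
$$\frac{\rm d}{{\rm d}t}(\arctan x+\varepsilon T)=\frac{y(\varepsilon D-h)}{r^2}=-2.$$
Property (b) then shows that $V+\alpha t$ is nondecreasing.

Summing over any finite sequence of pulses and pauses, we obtain
$$G_t-\alpha t-\beta\int_0^t\kappa\le V(z_t)-V(z_0)\le\frac{\alpha\pi}2-V(z_0).\tag{22}$$
To pass to a general protocol, write $z=\dot\xi/\xi$, where $\ddot\xi=(i\kappa-1)\xi$ and $\xi_0=1$. Then
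$$G_t=\log\big(\operatorname{Im}(\bar\xi_t\dot\xi_t)/y_0\big).$$
Replace $\kappa$ on each cell of a partition of $[0,t]$ by a pulse of the same dose. As the mesh tends to zero, the transition matrix of this linear equation converges, and hence so does $G_t$. The outer inequality in (22) therefore holds for every protocol. With (21), it gives $R(\sqrt{\eta_x},K)\le\lambda_*$.

*Step 4: attainment.* The instantaneous train with period $T_*$ has rate $\lambda_*$ and meets the budget. Its period map is a Möbius transformation, whose derivative at the fixed point $z_+$ has modulus $e^{-2\mu}<1$. Spread each pulse over a short interval, keeping its dose and the period. The fixed point persists, and the value of $G$ per period tends to $2\mu$ as the width tends to zero. This proves i) and ii). ∎

## 6 CONCLUSIONS

We determined how far modulating the detector strengths can improve the recovery rate in the Gaussian model of [1], under a mean heating budget and a purity requirement imposed at all times. The ZC purity is exactly the largest purity for which the rate can grow linearly with the heating power. Above it, periodic bursts achieve the optimal order, and their advantage over constant strengths is unbounded near the threshold. At maximal purity, a single periodic pulse train is optimal in the short-pulse limit.

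The exact optimum below maximal purity remains open. Our bounds also do not address protocols that let the purity dip temporarily, that modulate the Hamiltonian, or that rotate the detectors in the presence of a bath as in [3].
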